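# Cyclic Local Top-k without Contraction: Convergence and Sharp Rates for ScaleCom

Claude

*Autonomous unpublished manuscript*

## Abstract

ScaleCom makes top-$k$ sparsification compatible with all-reduce by letting one worker at a time choose the coordinates that all workers send. Its convergence theorem assumes that this choice contracts the averaged error-feedback gradient, a property that can fail. The theorem also requires bounded gradients, identical data distributions and a restricted filter parameter $\beta$. We prove that the unmodified algorithm converges with linear speedup without contraction or bounded gradients, for every $\beta\in(0,1]$, and under bounded data heterogeneity. With $n$ workers, compression ratio $r$, identical distributions and $\beta=1$, the average squared gradient norm after $T$ steps is

$$
\mathcal O\Big(\sigma\sqrt{\tfrac{L\Delta}{nT}}+\big(\tfrac{L\Delta\sigma\sqrt{rn}}{T}\big)^{2/3}+\tfrac{L\Delta r}{T}\Big).
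$$

For $r\ge 20n\log(en)$ and high dimension, we prove a matching lower bound over all constant step sizes. Linear speedup therefore begins after order $n^5r^2L\Delta/\sigma^2$ iterations in the worst case. Adding one round-robin block to the mask lowers this threshold to $nr^2L\Delta/\sigma^2$.

## 1 Introduction

Sparse gradients stay sparse under all-reduce when all workers use the same index set. The ScaleCom algorithm of Chen et al. [1] obtains such a set cheaply. Its cyclic local top-$k$ (CLT-$k$) compressor appoints a leader in round-robin order and uses the indices of the leader's largest entries. Unsent entries are kept in local memories, which are filtered with a parameter $\beta$.

Theorem 1 of [1] gives an $\mathcal O(\sigma/\sqrt{nT})+\mathcal O(1/T)$ rate for bounded gradients and identical data distributions. Two further hypotheses limit its scope.

(a) **Assumed contraction.** The leader's mask must leave at most a fraction $\gamma<1$ of the energy of the *averaged* vector unsent. This is derived from assumed overlap or correlation between the vectors that the algorithm itself generates.

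(b) **Restricted filter.** The theorem requires $|\beta-\frac12|<\frac12\sqrt{(1-\gamma)/(1+\gamma)}$. This always excludes $\beta=1$, and it excludes $\beta=0.1$ unless $\gamma<9/41$. These are the two values used in the main experiments of [1].

We remove both hypotheses and determine the worst-case cost of following a leader. Table 1 compares the guarantees.

**Table 1.** Nonconvex guarantees for top-$k$ methods with a shared mask.

| Analysis | Mask | Contraction of the average | Bounded gradients | Data | Filter $\beta$ |
|---|---|---|---|---|---|
| ScaleCom [1] | CLT-$k$ | assumed | assumed | identical | window around $1/2$ |
| ARC-Top-$K$ [2] | from an all-reduced sketch | enforced by the sketch | not needed | arbitrary | n/a |
| **Theorem 1** | CLT-$k$ | not needed | not needed | bounded dissimilarity | $(0,1]$ |
| **Theorem 3** | CLT-$k$ and a cyclic block | not needed | not needed | arbitrary | $(0,1]$ |

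### 1.1 Challenges and Related Works

**Shared masks and all-reduce:** STAR-Topk [3] uses the same round-robin rule with $\beta=1$ and studies it experimentally. ARC-Top-$K$ [2] changes the compressor: the workers all-reduce a random sketch, which makes the common mask contractive. Combined with momentum error feedback [4], it achieves linear speedup with a transient time linear in $n$. Synchronized random masks [5] are also contractive. We know of no earlier guarantee for CLT-$k$ itself without a contraction or similarity hypothesis.

**Convergence analyses of error feedback:** Error feedback [6] is commonly analyzed through a virtual sequence and a bound on the memory [7–10]. We use the virtual sequence in the form given in [1]. Stich and Karimireddy [10] removed the bounded-gradient assumption for contractive compressors. The obstacle for CLT-$k$ is the memory bound, since only one of the $n$ workers is guaranteed any contraction in a given step.

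**Lower bounds:** Berg Thomsen et al. [11] give tight strongly convex rates for error feedback, along with two-cycles produced by adversarial contractive compressors. Here the compressor is fixed, so an oscillation has to be produced by the noise. Rare large noise is a standard device in lower bounds [12], as is fitting an objective to a prescribed trajectory [13]. We use both.

### 1.2 Contributions

1. We bound the memories of CLT-$k$ by an energy argument that needs no contraction of their average (Lemmas 1 and 2).
2. We prove linear speedup for unmodified ScaleCom for all $k$, $n$ and $\beta\in(0,1]$, with explicit constants (Theorem 1).
3. For identical distributions and $r\ge20n\log(en)$, we show that every term of this bound is sharp, including its dependence on $n$, $r$ and $\beta$ (Theorem 2).
4. We show that a small change to the mask shortens the transient time by a factor $n^4$ and permits arbitrary heterogeneity (Theorem 3).

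## 2 Leader-Based Sparsification in All-Reduce

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^p$. A bar denotes an average over workers.

**The CLT-$k$ compressor:** At step $t$, worker $i$ computes a stochastic gradient $g_i^t$ at $\theta^t$ and forms $u_i^t=m_i^t+g_i^t$, where $m_i^1=0$. The leader is $\ell_t\equiv t\pmod n$. Let $P_t$ project onto the $k$ coordinates where $u_{\ell_t}^t$ is largest in magnitude, with ties going to the smaller index. We call these coordinates *selected* and write $Q_t=I-P_t$.

**Filtered memory:** Algorithm 1 of [1] is the recursion

$$
m_i^{t+1}=(1-\beta)m_i^t+\beta Q_tu_i^t,\qquad \theta^{t+1}=\theta^t-\alpha P_t\bar u^t. \tag{1}
$$

Equivalently, $m_i^{t+1}=(I-\beta P_t)m_i^t+\beta Q_tg_i^t$. A selected memory entry is multiplied by $1-\beta$, and every other entry receives $\beta$ times its gradient.

*Remark 1.* Take $k=1$, $u_1=(2,1)$ and $u_2=(-2,1)$. Either leader selects the first coordinate, so all of $\bar u=(0,1)$ is left unsent (compare [2, Proposition 1]). No constant $\gamma<1$ is valid for CLT-$k$ in general.

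## 3 Convergence of ScaleCom without Contraction

Let $\mathcal F_t$ be the history before the samples of step $t$ are drawn. We make two assumptions.

**A.1** The gradient of $f$ is $L$-Lipschitz, and $f(\theta^1)-\inf f\le\Delta$.

**A.2** Given $\mathcal F_t$, the vectors $g_1^t,\dots,g_n^t$ are independent, with means $\nabla f_i(\theta^t)$ and variances at most $\sigma^2$. Moreover, $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\zeta^2$ for all $\theta$.

The setting of [1] has $\zeta=0$. Throughout,

$$
r=\frac pk,\qquad \nu=1+\beta(n-1),\qquad \mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^t)\|^2 .
$$

**Dissipation property:** Define

$$
U^2=\frac1T\sum_{t=1}^T\mathbb E\|P_tu^t_{\ell_t}\|^2,\qquad M^2=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\mathbb E\|m_i^t\|^2,\qquad B^2=\mathcal E_T+n^2\zeta^2 .
$$

A large message from the leader drains either the average memory or the disagreement between memories. Tracking both bounds the size of the messages.

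**Lemma 1.** *Under A.1–A.2, for all $\alpha>0$ and $\beta\in(0,1]$,*

$$U^2\le4MB+2B^2+2\nu\sigma^2 .$$

Conversely, a leader whose largest entries are small has a small memory. Every worker leads once per cycle, so the two estimates can be combined.

**Lemma 2.** *Under the same conditions,*

$$M\le7(r+\nu)B+5\sigma\sqrt{r\nu}.$$

**Convergence analysis:** Put $V^2=\beta^{-2}\big(r\nu\sigma^2+2(r+\nu)^2n^2\zeta^2\big)$.

**Theorem 1.** *Assume A.1–A.2. For all $n\ge1$, $1\le k\le p$, $\beta\in(0,1]$ and $0<\alpha\le\frac{\beta}{15L(r+\nu)}$, the iterates (1) satisfy*

$$
\mathcal E_T\le\frac{4\Delta}{\alpha T}+\frac{2\alpha L\sigma^2}{n}+100\,\alpha^2L^2V^2 . \tag{2}
$$

*With $\alpha=\min\big\{\frac{\beta}{15L(r+\nu)},\ (\frac{n\Delta}{L\sigma^2T})^{1/2},\ (\frac{\Delta}{L^2V^2T})^{1/3}\big\}$,*

$$
\mathcal E_T=\mathcal O\left(\sigma\sqrt{\frac{L\Delta}{nT}}+\Big(\frac{L\Delta V}{T}\Big)^{2/3}+\frac{L\Delta(r+\nu)}{\beta T}\right). \tag{3}
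$$

*Remark 2.* The step size $\alpha=\sqrt n/(\sigma\sqrt T)$ of [1] is admissible for large $T$. It gives

$$\mathcal E_T\le\frac{(4\Delta+2L)\sigma}{\sqrt{nT}}+\frac{100\,nL^2V^2}{\sigma^2T}.$$

Up to absolute constants, this is the conclusion of [1, Theorem 1], now under A.1–A.2 alone.

*Remark 3.* The proof uses two properties of the mask: it is determined by the past and the leader's sample, and $\|P_tu_{\ell_t}^t\|^2\ge\|u_{\ell_t}^t\|^2/r$. It therefore covers layer-wise and chunk-wise selection, with $r$ the largest compression ratio of a chunk.

## 4 Worst-Case Performance

Fix $n,r,\beta,T$ and $L,\Delta,\sigma>0$. Let $\mathcal W(\alpha)$ be the supremum of $\mathcal E_T$ over all $k$, with $p=rk$, and over all problems satisfying A.1–A.2 with $\zeta=0$.

**Theorem 2.** *Let $r\ge20n\log(en)$ be an integer and let $\beta\in(0,1]$. There is an absolute constant $c>0$ such that the following hold.*

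*(a) If $\alpha\le\beta/(Lr)$, then*

$$
\mathcal W(\alpha)\ge c\min\left\{L\Delta,\ \frac{\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{n}+\frac{\alpha^2L^2r\nu\sigma^2}{\beta^2}\right\}.
$$

*(b) If $\alpha\ge8/(\beta Lr)$, then $\mathcal W(\alpha)\ge L\Delta/10$.*

*All examples have bounded gradients and use $g_i^t=\nabla F(\theta^t,\xi_i^t)$ with i.i.d. samples $\xi_i^t$. In part (a), $f$ is convex.*

Part (a) matches (2) term by term. To state the tuned rate, let

$$
\mathcal R=\sigma\sqrt{\frac{L\Delta}{nT}}+\Big(\frac{L\Delta\sigma\sqrt{r\nu}}{\beta T}\Big)^{2/3}+\frac{L\Delta r}{\beta T}.
$$

**Corollary 1.** *In the setting of Theorem 2, suppose $\mathcal R\le L\Delta$. Then, with absolute constants,*

$$\inf_{0<\alpha\le\beta/(Lr)}\mathcal W(\alpha)=\Theta(\mathcal R),\qquad \inf_{\alpha>0}\mathcal W(\alpha)=\Omega(\beta^2\mathcal R).$$

*In particular, for each fixed $\beta$, no constant step size improves the order of (3).*

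**Discussion:** The lower bound uses noise made of rare spikes, on coordinates that $f$ does not depend on. By the time a worker leads, it has stored enough spikes to fill the mask. For $\beta=1$, these entries are of order $\sigma\sqrt{n/k}$, and a useful coordinate cannot move until its memory reaches that size. As a result, the first term of $\mathcal R$ dominates only when $T\gtrsim n^5r^2L\Delta/\sigma^2$.

Filtering lowers the blocking level to order $\sigma\sqrt{\nu/k}$. It also slows the accumulation of useful gradients by a factor $\beta$. For the step sizes of Theorem 2(a), the second effect is the larger one in the worst case.

## 5 Restoring Scalability

Partition the coordinates into $R=\lceil r\rceil$ blocks of size at most $k$. At step $t$, select the leader's top $k$ coordinates together with block $t\bmod R$, and keep the recursion (1). The mask has at most $2k$ entries and requires no additional index traffic. Mixing magnitude with age or round-robin selection is a known idea [14, 15]. For ScaleCom it has the following effect.

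**Theorem 3.** *Assume A.1–A.2, with no bound on the dissimilarity. For $\beta\in(0,1]$ and $0<\alpha\le\beta/(5LR)$, the modified algorithm satisfies*

$$
\mathcal E_T\le\frac{4\Delta}{\alpha T}+\frac{2\alpha L\sigma^2}{n}+\frac{4\alpha^2L^2R\nu\sigma^2}{\beta^2n^2}.
$$

*If $\beta\ge1/n$, a suitable $\alpha$ gives $\mathcal E_T=\mathcal O\big(\sigma\sqrt{L\Delta/(nT)}+L\Delta r/(\beta T)\big)$.*

*Remark 4.* For $\beta=1$, the transient time is $\mathcal O(nr^2L\Delta/\sigma^2)$. The rate has the same order as with shared random masks or with [2]. It is obtained while keeping the leader's greedy selection, with no sketch, momentum or large initial batch.

## 6 Conclusion

ScaleCom achieves linear speedup without any overlap between the leader's indices and the true top-$k$ indices. The cost of following a leader is a higher-order noise term, which we determine up to constants when $r\ge20n\log(en)$. We do not claim sharpness for larger $n$, for small $k$, or in the parameter $\zeta$. For small $\beta$ and steps larger than $\beta/(Lr)$, Corollary 1 leaves a factor $\beta^2$ open.

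## Appendix A Preliminaries

Write $h^t=\nabla f(\theta^t)$, $\mu_i^t=\nabla f_i(\theta^t)$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. All second moments below are finite by induction on $t$.

For a tuple $x=(x_1,\dots,x_n)$ of vectors, define the convex quadratic form

$$
\Phi(x)=\|\bar x\|^2+\sum_{i=1}^n\|x_i-\bar x\|^2 .
$$

Projections act on each member of a tuple. For every worker $\ell$,

$$
\Phi(x)=\Phi(P_tx)+\Phi(Q_tx),\qquad \tfrac12\|x_\ell\|^2\le\Phi(x)\le\sum_i\|x_i\|^2 . \tag{4}
$$

At step $t$, split $g^t=\mu^t+\eta'+\eta''$. The tuple $\eta'$ contains the leader's noise and zeros elsewhere, and $\eta''$ contains the noise of the other workers. Put $w=m^t+\mu^t+\eta'$. Then $w_{\ell_t}=u_{\ell_t}^t$ and

$$
m^{t+1}=(1-\beta)m^t+\beta Q_tw+\beta Q_t\eta'' . \tag{5}
$$

Given $\mathcal F_t$ and the leader's sample, $Q_t$ and $w$ are fixed and $\eta''$ has mean zero.

## Appendix B Proofs of the Memory Bounds

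### B.1 Proof of Lemma 1

By (5), convexity and the upper bound in (4),

$$
\mathbb E\Phi(m^{t+1})\le(1-\beta)\mathbb E\Phi(m^t)+\beta\,\mathbb E\Phi(Q_tw)+\beta^2(n-1)\sigma^2 .
$$

By (4), we also have $\Phi(Q_tw)\le\Phi(w)-\frac12\|P_tu_{\ell_t}^t\|^2$ and $\mathbb E\Phi(w)\le\mathbb E\Phi(m^t+\mu^t)+\sigma^2$. Therefore

$$
\frac{\mathbb E\Phi(m^{t+1})-\mathbb E\Phi(m^t)}{\beta}+\frac12\mathbb E\|P_tu_{\ell_t}^t\|^2\le\mathbb E\big[\Phi(m^t+\mu^t)-\Phi(m^t)\big]+\nu\sigma^2 . \tag{6}
$$

The bracket equals

$$2\langle\bar m^t,h^t\rangle+2\sum_i\langle m_i^t-\bar m^t,\mu_i^t-h^t\rangle+\Phi(\mu^t).$$

Apply Cauchy–Schwarz to $\big(\bar m^t,((m_i^t-\bar m^t)/\sqrt n)_i\big)$ and $\big(h^t,(\sqrt n(\mu_i^t-h^t))_i\big)$. The bracket is at most

$$
2\Big(\frac1n\sum_i\|m_i^t\|^2\Big)^{1/2}\big(\|h^t\|^2+n^2\zeta^2\big)^{1/2}+\|h^t\|^2+n\zeta^2 .
$$

Average (6) over $t$, using $\Phi(m^1)=0$ and $\Phi\ge0$. A second application of Cauchy–Schwarz gives $U^2/2\le2MB+B^2+\nu\sigma^2$. ∎

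### B.2 Proof of Lemma 2

Suppose worker $i$ leads at step $s$. Since $m_i^s=\mathbb E[u_i^s\mid\mathcal F_s]-\mu_i^s$, we have $\|m_i^s\|_{L^2}\le\|u_i^s\|_{L^2}+\|\mu_i^s\|_{L^2}$. The top-$k$ rule gives $\|u_i^s\|\le\sqrt r\|P_su_i^s\|$. Hence (1) implies

$$
\|m_i^{s+1}\|_{L^2}\le\sqrt r\,\|P_su_i^s\|_{L^2}+\|\mu_i^s\|_{L^2}=:e_s .
$$

As $\|\mu_i^s\|^2\le2\Phi(\mu^s)$, the root mean square of $e_1,\dots,e_T$ is at most $\sqrt rU+\sqrt2B$.

If $i$ does not lead at step $t$, its noise is conditionally centered given the mask. Thus

$$
\|m_i^{t+1}\|_{L^2}^2\le\big(\|m_i^t\|_{L^2}+\beta\|\mu_i^t\|_{L^2}\big)^2+\beta^2\sigma^2 .
$$

So a bound $x+\sqrt y$ on $\|m_i^t\|_{L^2}$, with $x,y\ge0$, becomes the bound $x+\beta\|\mu_i^t\|_{L^2}+\sqrt{y+\beta^2\sigma^2}$ at the next step.

Now fix any pair $(i,t)$, and let $s$ be the last step before $t$ led by $i$. At most $n-1$ steps lie between them, so

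$$
\|m_i^t\|_{L^2}\le e_s+\beta\sum_{t'=\max(1,t-n+1)}^{t-1}\|\mu_i^{t'}\|_{L^2}+\beta\sigma\sqrt{n-1}.
$$

If $i$ has not yet led, the same bound holds without $e_s$.

Take the root mean square over all $nT$ pairs $(i,t)$. Each $s$ occurs for at most $n$ pairs, and $\frac1n\sum_i\|\mu_i^t\|^2\le\|h^t\|^2+\zeta^2$. Minkowski's inequality gives

$$
M\le\sqrt rU+\big(\sqrt2+\beta(n-1)\big)B+\beta\sigma\sqrt{n-1}\le\sqrt rU+\sqrt2\,\nu B+\sigma\sqrt\nu .
$$

By Lemma 1 and $2\sqrt{rMB}\le M/2+2rB$,

$$\sqrt rU\le M/2+(2r+\sqrt{2r})B+\sigma\sqrt{2r\nu}.$$

Substitute and rearrange, using $4+2\sqrt2<7$ and $2+2\sqrt2<5$. ∎

## Appendix C Convergence Analysis

As in [1], define the virtual sequence $v^t=\theta^t-\frac\alpha\beta\bar m^t$. For any common mask, (1) gives

$$
v^1=\theta^1,\qquad v^{t+1}=v^t-\alpha\bar g^t . \tag{7}
$$

By smoothness and independence,

$$\mathbb Ef(v^{t+1})\le\mathbb Ef(v^t)-\alpha\,\mathbb E\langle\nabla f(v^t),h^t\rangle+\frac{\alpha^2L}2\Big(\mathbb E\|h^t\|^2+\frac{\sigma^2}n\Big).$$

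Also, $2\langle\nabla f(v^t),h^t\rangle\ge\|h^t\|^2-L^2\|v^t-\theta^t\|^2$. Put $\bar M^2=\frac1T\sum_t\mathbb E\|\bar m^t\|^2$. Summing over $t$ yields

$$
(1-\alpha L)\,\mathcal E_T\le\frac{2\Delta}{\alpha T}+\frac{\alpha L\sigma^2}n+\frac{\alpha^2L^2}{\beta^2}\bar M^2 . \tag{8}
$$

### C.1 Proof of Theorem 1

Lemma 2 gives

$$\bar M^2\le M^2\le98(r+\nu)^2\mathcal E_T+50\beta^2V^2.$$

The step-size condition gives

$$\alpha L+\frac{98\alpha^2L^2(r+\nu)^2}{\beta^2}\le\frac1{30}+\frac{98}{225}<\frac12 .$$

Inserting both in (8) proves (2). Substituting the stated $\alpha$ gives (3). ∎

### C.2 Proof of Theorem 3

The enlarged mask still depends only on the past and the leader's sample. Average (5) over workers, fix a coordinate $j$, and put

$$
a_{t,j}=\mathbb E(\bar m_j^t)^2,\qquad b_{t,j}=\mathbb E\big[2|\bar m_j^th_j^t|+(h_j^t)^2+(\bar\eta'_j)^2+\beta(\bar\eta''_j)^2\big].
$$

Conditioning and convexity, as in B.1, give $a_{t+1,j}\le a_{t,j}+\beta b_{t,j}$ at every step. When the block of $j$ is scheduled, $a_{t+1,j}\le(1-\beta)a_{t,j}$. This happens once in every $R$ steps, so

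$$
\sum_{t\le T}a_{t,j}\le\sum_{t\le T}\beta b_{t,j}\sum_{s\ge0}(1-\beta)^{\lfloor s/R\rfloor}=R\sum_{t\le T}b_{t,j}.
$$

Summing over $j$ gives $\bar M^2\le R\big(2\bar M\sqrt{\mathcal E_T}+\mathcal E_T+\nu\sigma^2/n^2\big)$, and therefore

$$\bar M^2\le6R^2\mathcal E_T+2R\nu\sigma^2/n^2.$$

Since $\frac15+\frac6{25}<\frac12$, inequality (8) proves the first claim.

If $\beta\ge1/n$, then $\nu\le2\beta n$, and the last term of the bound is at most $2\alpha L\sigma^2/n$. Take $\alpha=\min\{\beta/(5LR),\sqrt{n\Delta/(L\sigma^2T)}\}$. ∎

## Appendix D Proofs of the Lower Bounds

For Theorem 2(a), it suffices to give, for each of the three summands $S$, an example with $\mathcal E_T=\Omega(\min\{L\Delta,S\})$.

### D.1 The first two terms

Let the objective and the noise involve only the first coordinate. That coordinate is always selected, so (1) is minibatch SGD. Take a quadratic with curvature $L_0$ and initial gap $\Delta$.

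With no noise and $L_0=\min\{L,1/(2\alpha T)\}$, for every $t\le T$,

$$\|h^t\|^2=2L_0\Delta(1-\alpha L_0)^{2(t-1)}\ge L_0\Delta/2.$$

With $L_0=L$ and symmetric noise $\pm\sigma$, the quantity $x_t=\mathbb E\|h^t\|^2$ satisfies $x_{t+1}=(1-\alpha L)^2x_t+\alpha^2L^2\sigma^2/n$. It moves monotonically from $2L\Delta$ towards its fixed point. Hence $x_t\ge\min\{2L\Delta,\alpha L\sigma^2/(2n)\}$.

In both cases, extend the quadratic linearly outside the bounded set reachable in $T$ steps. This makes the gradient bounded.

### D.2 Construction for the third term

Let $A\ge1$ be an absolute constant, fixed in D.4. We take $k$ large with all other problem parameters fixed. Define

$$
W=\begin{cases}3,&\beta n<32,\\ \lfloor n/(4\beta)\rfloor,&\beta n\ge32,\end{cases}\qquad q=\frac1{n(W+1)},\qquad H^2=\frac{(W+1)\sigma^2}{32k},\qquad \lambda=\frac{\sigma}{32}\sqrt{\frac\nu k},
$$

$$
\tau=\Big\lceil\frac A{\alpha L}\Big\rceil,\qquad \omega=\frac\lambda{120},\qquad G=\frac{\omega}{\beta\tau},\qquad d=\alpha\tau G,\qquad a=36d .
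$$

Since $\alpha\le\beta/(Lr)$, we have $\beta\tau\ge Ar$. In particular, $W\le\tau$ and $G\le\omega$. Both cases for $W$ give $H\le12n\lambda$.

Divide time into periods of $108\tau$ steps. The first $107\tau$ steps of a period are *noisy* and the last $\tau$ are *quiet*.

There is one *clock* coordinate $\theta_0$, and there are $N=16nk$ *decoy* coordinates. The rest are *signal* coordinates, and there are at least $p/6$ of them.

Let $K=8T\max\{H,G\}$. Define convex functions $\phi,\psi$, vanishing at zero, by

$$
\phi'(x)=\operatorname{sign}(x)\,\frac{\min\{3|x|,\ |x|+a,\ 3a\}}{108\alpha\tau},\qquad \psi'(x)=\operatorname{sign}(x)\min\{L|x|,K\}.
$$

Both are $L$-smooth, and $|\phi'|\le G$. Moreover,

$$
108\alpha\tau\,\phi'(x)=x+a\quad\text{and}\quad\phi'(x)\ge G/2\qquad\text{for }x\in[a/2,\,3a/2]. \tag{9}
$$

Start the signals at $a$, the decoys at $0$, and the clock at $\theta_0^1=K/L+\alpha KT$. Put

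$$
f(\theta)=\psi(\theta_0)+\sum_{j\text{ signal}}\phi(\theta_j),\qquad F(\theta,\xi)=f(\theta)+\chi(\theta_0)\sum_{j\text{ decoy}}\xi_j\,\rho(\theta_j),
$$

where:

- The $\xi_j$ are independent. Each equals $+H$ or $-H$ with probability $q/2$ each, and $0$ otherwise. A nonzero value is a *spike*.
- The smooth function $\rho$ is the identity on $[-2\alpha TH,2\alpha TH]$, with $|\rho'|\le1$ and $|\rho|\le4\alpha TH$.
- The smooth function $\chi$ has values in $[0,1]$ and $|\chi'|\le2/(\alpha K)$. For $t\le T$, it is constant near $\theta_0^1-\alpha K(t-1)$, with value $1$ if step $t$ is noisy and $0$ if it is quiet.

The gradient $\nabla F$ is unbiased. At every $\theta$, its variance is at most

$$NqH^2\big(1+(8TH/K)^2\big)\le2NqH^2=\sigma^2.$$

Up to time $T$, every non-clock entry of every $u_i^t$ has magnitude at most $T\max\{H,G\}<K$. By induction, the clock has gradient $K$, is always selected, and equals $\theta_0^1-\alpha K(t-1)$. By (7), the decoys stay in $[-2\alpha TH,2\alpha TH]$.

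The decoy gradients are therefore exactly the $\xi_j$ at noisy steps and zero at quiet steps. The signal gradients are noiseless, so all workers have the same signal memories.

### D.3 Stored spikes fill the mask

**Lemma 3.** *Suppose steps $t-W,\dots,t$ are noisy. With probability at least $1-2(N+1)^We^{-k/(32n)}$, at least $k$ decoy entries of $u_{\ell_t}^t$ have magnitude at least $\lambda$.*

*Proof.* Write $\ell=\ell_t$, and regard zero as having positive sign.

Suppose first that $\beta n<32$, so that $H\ge\lambda$. Given $\mathcal F_t$, each decoy independently receives, with probability $q/2$, a spike of worker $\ell$ with the same sign as its memory entry. The expected number of such decoys is $Nq/2=2k$. Hoeffding's inequality gives the claim.

Now suppose $\beta n\ge32$. Then

$$\frac{\beta^2H^2}4\ge\frac{\beta n\sigma^2}{512k}\ge\lambda^2.$$

It suffices to find $k$ stored spikes that retain half their size. The masks depend on the spikes, and we handle this dependence by a union bound. Condition on $\mathcal F_{t-W}$.

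*Noiseless copies.* Give each decoy a *copy* that starts with the same $n$ memory entries at time $t-W$ and receives no gradients. At step $s\in[t-W,t-1]$, the copy is *hit* if its entry for worker $\ell_s$ ranks at least as high as the last selected entry of the real vector $u_{\ell_s}^s$. Ranking is by magnitude and then index, and a copy carries the index of its decoy. A hit multiplies all entries of the copy by $1-\beta$.

At each step, the hit copies form an initial segment in the ranking of the copies. That ranking is determined by the earlier hits. So the whole hit pattern is determined by the number of hits at each step. It belongs to an $\mathcal F_{t-W}$-measurable list of at most $(N+1)^W$ patterns.

*A fixed pattern.* Fix a pattern from the list. Call a decoy *heavy* if its copy is hit more than $1/(4\beta)$ times, and *light* otherwise. Call a decoy *silent* if no worker has a spike on it during $[t-W,t]$. This has probability $(1-q)^{1/q}\ge1/3$.

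Call a light decoy *good* if it has exactly one spike during $[t-W,t]$, and this spike:

- belongs to worker $\ell$ and has the sign of that worker's memory entry at time $t-W$;
- occurs at a step $s<t$ where $\ell_s\ne\ell$ and the copy is not hit.

Worker $\ell$ leads at most $W/n\le1/(4\beta)$ times in $[t-W,t-1]$. So at least $W-1/(2\beta)\ge\frac34(W+1)$ steps are available for the spike. A light decoy is therefore good with probability at least

$$\frac34(W+1)\cdot\frac q2\cdot\frac13=\frac1{8n}.$$

For the fixed pattern, these events are independent across decoys. Consider the number of silent heavy decoys and the number of good decoys. By Hoeffding's inequality, each falls more than $k/2$ below its mean with probability at most $e^{-k/(32n)}$. With the probability stated in the lemma, neither deviation occurs for any pattern in the list.

*The realized pattern.* A silent decoy evolves exactly as its copy. There are only $kW$ selections in the window, so at most $4\beta kW\le nk$ heavy decoys are silent. Hence at most $3(nk+k/2)\le4nk$ decoys are heavy. At least $12nk$ are light, and at least $\frac32k-\frac12k=k$ are good.

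Take a good decoy. Up to and including the step of its spike, it is selected exactly when its copy is hit. It is therefore not selected at that step, and the spike adds $\beta H$ to the magnitude of worker $\ell$'s memory entry.

At any time in the window, let $x$ count the selections of this decoy so far, $y$ the hits of its copy, and $z$ the steps led by $\ell$. We claim that $x\le y+z$. A step led by $\ell$ preserves this inequality, as does any step starting with $x<y$. At any other step, the leader has had no spike on this decoy and $x\ge y$. Its real entry is then no larger in magnitude than the copy's entry, so a selection implies a hit. This proves the claim.

The decoy is thus selected at most $1/(2\beta)$ times. Since $(1-\beta)^x\ge1-\beta x\ge\frac12$, its entry in $u_\ell^t$ has magnitude at least $\beta H/2\ge\lambda$. ∎

### D.4 Proof of Theorem 2(a)

Call steps $\tau+1,\dots,107\tau$ of each period *blocked*. For large $k$, with probability at least $1/2$, the conclusion of Lemma 3 holds at every blocked step up to time $T$. We work on this event.

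We show by induction that, at the start of each period, every signal coordinate $j$ satisfies

$$
|m_j|\le5\omega,\qquad \min\{|v_j-a|,\ |v_j+a|\}\le11d . \tag{10}
$$

This holds initially. Assume that it holds up to the current period.

**Step 1: the signals oscillate.** Fix a signal coordinate. By symmetry, suppose that its virtual value $v^\circ$ at the start of the period is within $11d$ of $a$.

The magnitude of its memory grows by at most $\beta G=\omega/\tau$ per step. Throughout the period, therefore,

$$
|m_j|,\ |u_j|\le114\omega<\lambda . \tag{11}
$$

So the coordinate is not selected at any blocked step.

Until the first blocked step, $|m_j|\le6\omega$ and $|v_j-v^\circ|\le d$. Since $\alpha\omega/\beta=d$, we get $|\theta_j-v^\circ|\le7d$. The coordinate then stays at one value $x$ during all blocked steps. In particular, $|\theta_j-a|\le18d=a/2$ at every noisy step, and (9) gives

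$$
|\phi'(\theta_j)|\ge G/2\quad\text{at every noisy step}. \tag{12}
$$

Only $2\tau$ steps of the period are not blocked. By (7) and (9), the virtual value at the end of the period is within $4d$ of

$$v^\circ-108\alpha\tau\phi'(x)=-a+(v^\circ-x).$$

It is therefore within $11d$ of $-a$. This proves the second half of (10) for the next period.

**Step 2: the decoy memories stay bounded.** For worker $i$, put

$$\Psi_i=\sum_{l\text{ decoy}}(|m_{i,l}|-\lambda)_+.$$

A noisy step increases $\Psi_i$ by at most $N\beta H$, and a quiet step does not increase it.

Suppose $i$ leads a quiet step. The clock takes one place in the mask. By (11), each of the worker's $k-1$ largest decoy entries is selected if it exceeds $\lambda$ in magnitude. These entries carry at least a fraction $(k-1)/N\ge1/(32n)$ of $\Psi_i$. So $\Psi_i$ is multiplied by at most $1-\beta/(32n)$.

Each worker leads at least $\lfloor\tau/n\rfloor\ge1/\beta$ times in a quiet phase. The phase therefore multiplies $\Psi_i$ by at most $e^{-1/(32n)}\le1-1/(64n)$. Summing a geometric series over the periods so far gives

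$$\Psi_i\le64n\cdot108\tau\cdot N\beta H.$$

Let $y_l=\max_i|m_{i,l}|$ at the start of the current quiet phase. Let $y_{\rm av}$ be its mean over the decoys, and put $z=\beta\tau\ge n$. We have $y_{\rm av}\le\lambda+N^{-1}\sum_i\Psi_i$ and $H\le12n\lambda$. Hence, for an absolute constant $C\ge1$ independent of $A$,

$$
1+y_{\rm av}/\omega\le Cn^3z\le Cz^4 . \tag{13}
$$

**Step 3: the quiet phase drains the signals.** After a non-clock coordinate $l$ has been selected $b$ times in this phase, its entries in all $u_i$ have magnitude at most $e^{-\beta b}y_l+2\omega$. So it can be selected with a leader's entry of magnitude above $3\omega$ at most

$$D_l=\beta^{-1}\big(1+\log(1+y_l/\omega)\big)$$

times in the phase. For a signal coordinate, (11) gives $D_l\le6/\beta$.

Suppose some signal $j$ has $|m_j|>5\omega$ at the end of the phase. Then $|m_j|>4\omega$ and $|u_j|>3\omega$ at every step of the phase. At each step, either $j$ is selected, or $k-1$ non-clock coordinates with entries of magnitude above $3\omega$ are selected. Hence

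$$\tau\le D_j+\frac1{k-1}\sum_lD_l.$$

Multiply by $\beta$, and use Jensen's inequality on the decoys together with (13). This gives

$$
z\le6+12r+32n\log(Cz^4). \tag{14}
$$

However, $z\ge Ar\ge20An\log(en)$, and $\log(Cz^4)/z$ is decreasing in this range. The right side of (14), divided by $z$, is thus at most

$$
\frac{18}A+\frac{32\log\big(C(20An\log(en))^4\big)}{20A\log(en)} .
$$

This tends to zero as $A\to\infty$, uniformly in $n$. Fix $A$ so that it is below $1$. Then (14) is impossible, which completes the induction.

**Step 4: the error and the initial gap.** At least half of the first $T$ steps are noisy. The argument for (12) also applies to an incomplete last period. Therefore

$$
\mathcal E_T\ge\frac12\cdot\frac12\cdot\frac p6\cdot\frac{G^2}4=\frac{pG^2}{96},\qquad pG^2=\frac{r\nu\sigma^2}{(3840\,\beta\tau)^2}=\Theta\Big(\frac{\alpha^2L^2r\nu\sigma^2}{\beta^2}\Big).
$$

Since $\alpha\tau\le2A/L$ and $K^2=\mathcal O(1/k)$, the initial gap is at most

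$$paG+K^2\Big(\frac1L+\alpha T\Big)\le\frac{72A\,pG^2}L+o(1)\qquad(k\to\infty).$$

If $pG^2>L\Delta/(144A)$, carry out the construction with a smaller noise level that gives equality. For large $k$, the gap is then at most $\Delta$, and

$$\mathcal E_T=\Omega\big(\min\{L\Delta,\ \alpha^2L^2r\nu\sigma^2/\beta^2\}\big).$$

Together with D.1, this proves part (a). ∎

### D.5 Proof of Theorem 2(b)

Choose $g>0$ with $pg^2=L\Delta/10$, and put $w=4g/L$. Run (1) for $T$ steps with every gradient equal to $(g,\dots,g)$.

Before step $r$, a coordinate that has never been selected has a strictly larger entry than one that has. So each coordinate is selected at most once before step $r$.

At any step $t\ge r$, at least $k$ coordinates were not selected in the previous $r-1$ steps. Every selected entry is therefore at least $(1+\beta(r-1))g\ge\beta rg$. Hence every move of a coordinate, except possibly its first, has length at least $\alpha\beta rg\ge2w$. All moves are in the same direction.

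Let $I_j$ be the set of values visited by coordinate $j$. If its first move is shorter than $2w$, add the segment covered by that move to $I_j$. Define

$$
\phi_j'(x)=g(1-s)(1-3s),\qquad s=\min\{1,\operatorname{dist}(x,I_j)/w\}.
$$

This derivative is $L$-Lipschitz and equals $g$ on $I_j$. The antiderivative of $(1-s)(1-3s)$ is $s(1-s)^2$, which lies in $[0,4/27]$ and vanishes at $s=0$ and $s=1$. Thus

$$\sup\phi_j-\inf\phi_j\le2wg+\tfrac8{27}wg\le10g^2/L.$$

The function $f(\theta)=\sum_j\phi_j(\theta_j)$ satisfies A.1. With exact gradients, ScaleCom follows the trajectory above, so $\mathcal E_T=pg^2=L\Delta/10$. ∎

### D.6 Proof of Corollary 1

The upper bound is (3), since $\nu\le n\le r$.

For $\alpha\le\beta/(Lr)$, the first summand in Theorem 2(a) is at least $L\Delta r/(\beta T)$. Combining it with each of the other two summands by the weighted AM–GM inequality gives the other two terms of $\mathcal R$.

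For $\beta/(Lr)<\alpha<8/(\beta Lr)$, apply this argument with the smaller smoothness constant $L'=\beta/(\alpha r)\ge\beta^2L/8$. The resulting bound is $\Omega((L'/L)\mathcal R)$. For larger $\alpha$, use Theorem 2(b). ∎
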